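\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\N{\mathcal{N}}
\def\KL{\mathrm{KL}}
\def\VAE{\mathrm{VAE}}
\def\OT{\mathrm{OT}}
\def\Var{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal transport does not sharpen Gaussian decoders:\\ a dimension-free comparison with the VAE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study latent variable models with Gaussian decoders $\N(G(Z),\sigma^2I_d)$ and ask whether the blur of variational auto-encoders (VAE) goes away when the likelihood is replaced by the exact 2-Wasserstein distance. We measure blur by the variance of the data that is missing from $G(Z)$, for an optimal unrestricted $G$. The answer is negative. For every data distribution with a finite second moment, in every dimension, the Wasserstein blur is at least $1/14$ of the VAE blur. More precisely, up to constant factors it lies between the blurs of VAEs with noise levels $a\sigma$ and $a'\sigma$, for any $a<\sqrt2$ and $a'>2$. The number $2$ is optimal, and $\sqrt2$ cannot be raised above $\sqrt e$. We also show that (a) as $\sigma$ grows, the Wasserstein decoder collapses to a single point no later than the VAE decoder, and earlier by a factor of order $d^{1/4}$ in the worst case, and (b) the slack in the upper bound minimized by Wasserstein auto-encoders is exactly an integral of the Wasserstein blur.
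\end{abstract}

\section{Introduction}

Variational auto-encoders \cite{KW} with Gaussian decoders are known for their blurry samples. Bousquet et al.\ \cite{VEGAN} explain this by observing that the optimal decoder returns an average of data points, and they attribute the averaging to two ingredients acting together: the Gaussian decoder and the Kullback-Leibler objective. Their penalized optimal transport (POT) objective, which covers adversarial auto-encoders \cite{AAE} and led to Wasserstein auto-encoders \cite{WAE}, keeps the first ingredient and need not average.

However, passing from the VAE to POT changes two things at once. The KL-divergence is replaced by the optimal transport (OT) cost $W_c$, and then $W_c$ is replaced by an upper bound $W_c^\dagger$, in which the decoder noise only contributes a constant. Proposition~2 of \cite{VEGAN} shows on one Gaussian example that $W_c$ and $W_c^\dagger$ have different minimizers. This leaves a natural question: \emph{if we make only the first change, and fit a Gaussian decoder by exact optimal transport, how does its blur compare with that of the VAE?}

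In general neither problem has an explicit solution. We nevertheless compare them for all data distributions, with constants that do not depend on the dimension. Write $B_\OT(\sigma)$ and $B_\VAE(\sigma)$ for the variance lost by the two optimal decoders at noise level $\sigma$. Our contributions are the following.
\begin{enumerate}
\item We prove a two-sided comparison (Theorem~\ref{thm:main}), of which a special case is
\[
\tfrac1{14}\,B_\VAE(\sigma)\le B_\OT(\sigma)\le 9\,B_\VAE(3\sigma).
\]
With other constants, any noise level below $\sqrt2\sigma$ can be used on the left, and any level above $2\sigma$ on the right.
\item We show that the upper bound fails below $2\sigma$ and the lower bound fails above $\sqrt e\,\sigma$ (Proposition~\ref{prop:sharp}). In particular, at equal noise levels OT can be blurrier than the VAE by an arbitrarily large factor.
\item We compare the noise levels at which the two decoders become constant, and prove $\sigma_\OT\le\sigma_\VAE\le Cd^{1/4}\sigma_\OT$ (Theorem~\ref{thm:collapse}). The first inequality and the exponent $1/4$ are optimal.
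\item We express the gap between the minima of $W_c^\dagger$ and $W_c$ as an integral of $B_\OT$ (Proposition~\ref{prop:gap}).
\end{enumerate}
Thus, for Gaussian decoders, POT owes its sharpness to the second change.

\paragraph{Related work}
The averaging performed by optimal VAE decoders is discussed in \cite{VEGAN,ZSE,RV}. The links between the VAE objective, rate-distortion theory, maximum likelihood deconvolution and entropic OT are known \cite{Alemi,RW,Yang}. Lasserre \cite{Lasserre} characterizes and computes the Gaussian mixtures closest to a given measure in the unregularized distance $W_2$. Collapse of likelihood-based models is studied in \cite{Lucas,Serov}, and the global criterion we use for it is a case of Lindsay's optimality condition \cite{Lindsay}. We know of no earlier quantitative comparison between the solutions of the likelihood and Wasserstein problems for general data.

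The closest mathematical results concern the largest correlation between the data and a \emph{single} Gaussian vector. Liu \cite{Liu1} showed that it is equivalent to an integral of the rate-distortion function, derived Talagrand's majorizing measure theorem from this, and treated entropic OT in \cite{Liu2}. Related integrals of estimation errors appear in \cite{PZ,Zadik,IE,IM}. An equivalence of integrals up to constant factors cannot be differentiated. Theorem~\ref{thm:main} compares two integrands at every scale, and integrating it gives back a form of Liu's estimate (Section~\ref{sec:gap}). Our proofs use Talagrand's transportation inequality \cite{Tal} and the innovation process of filtering theory. The use of the latter to build couplings with a Gaussian is an idea we take from Lehec \cite{Lehec}, who builds on F\"ollmer.

\medskip
Section~\ref{sec:prelim} defines the objectives and their blur. Section~\ref{sec:main} states the comparison, Section~\ref{sec:impl} treats collapse and the bound $W_c^\dagger$, and Section~\ref{sec:concl} lists what remains open. Appendix~\ref{app:details} collects background facts, and Appendix~\ref{app:proofs} proves the main results.

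\section{Notations and preliminaries}\label{sec:prelim}

We write $|x|$ and $x\cdot y$ for the Euclidean norm and inner product on $\R^d$. For random vectors we put $\|A\|^2=\E|A|^2$, $\ip A{A'}=\E[A\cdot A']$ and $\Var(A)=\|A-\E A\|^2$. Mutual information, in nats, is denoted by $I(\cdot\,;\cdot)$, and $\gamma=\N(0,I_d)$. The cost is always $c(x,y)=|x-y|^2$, so that $W_c=W_2^2$.

The data distribution $P_X$ is any distribution on $\R^d$ with a finite second moment. It may be singular, and in particular empirical. The prior $P_Z$ is an atomless distribution on a Euclidean space, and $G$ ranges over all measurable maps into $\R^d$. Hence $G(Z)$ can have any law.

\subsection{Gaussian decoders: three objectives and their blur}

Let $P_G^\sigma$ be the law of $Y=G(Z)+\sigma\xi$, where $Z\sim P_Z$ and $\xi\sim\gamma$ are independent, and let $p_G^\sigma$ be its density. The noise level $\sigma>0$ is fixed during training, and samples are displayed without noise, as $G(Z)$.

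The {\bf variational auto-encoder} with unrestricted encoders, which is also the nonparametric limit of adversarial variational Bayes \cite{AVB}, minimizes
\[
D_\VAE(P_X,P_G^\sigma)=-\E\log p_G^\sigma(X).
\]
{\bf Exact optimal transport} minimizes $W_c(P_X,P_G^\sigma)$. {\bf POT} is a relaxation of the upper bound \cite[Corollary 7]{VEGAN}
\begin{equation}\label{eq:dagger}
W_c^\dagger(P_X,P_G^\sigma)=d\sigma^2+W_c(P_X,P_G^0),
\end{equation}
where $P_G^0$ is the law of $G(Z)$.

We define the \emph{blur} of a decoder as $\Var(X)-\Var(G(Z))$. A minimizer of \eqref{eq:dagger} has $G(Z)\sim P_X$, so its blur is zero. We write $B_\VAE(\sigma)$ and $B_\OT(\sigma)$ for the blur of a minimizer of the first and of the second objective. If there are several minimizers, all statements hold for every choice.

\section{Comparing the two blurs}\label{sec:main}

We first put both problems in a form where the blur appears as a term (Section~\ref{sec:reparam}). We then use the solution of each problem to build competitors for the other (Section~\ref{sec:exchange}). From now on $\tau$ is the noise level of the VAE and $\sigma$ is that of OT.

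\subsection{Reparametrization of the objectives}\label{sec:reparam}

Call a triple $(X,U,\xi)$ of square integrable random vectors \emph{admissible} if $X\sim P_X$, $\xi\sim\gamma$, and $\xi$ is independent of $U$. Consider the problems
\begin{align}
&\min\bigl\{\|X-V\|^2+2\tau^2I(X;V)\;:\;(X,V)\text{ with }X\sim P_X\bigr\},\label{eq:vae}\\
&\min\bigl\{\|X-U\|^2-2\sigma\ip X\xi\;:\;(X,U,\xi)\text{ admissible}\bigr\}.\label{eq:ot}
\end{align}

\begin{lemma}\label{lem:reparam}
Both minima are attained. A decoder $G$ minimizes $D_\VAE(P_X,P_G^\tau)$ if and only if $G(Z)$ has the law of $V$ in a solution of \eqref{eq:vae}. It minimizes $W_c(P_X,P_G^\sigma)$ if and only if $G(Z)$ has the law of $U$ in a solution of \eqref{eq:ot}, and $\min_GW_c$ equals $d\sigma^2$ plus the value of \eqref{eq:ot}. All solutions satisfy
\[
V=\E[X|V],\qquad U=\E[X|U],\qquad X=T(U+\sigma\xi),
\]
where $T$ is the gradient of a convex function. Consequently $B_\VAE(\tau)=\|X-V\|^2$ and $B_\OT(\sigma)=\|X-U\|^2$.
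\end{lemma}

So both decoders return averages of data points, and the blur is the mean squared spread of the points that are averaged into one output. Both blurs are nondecreasing in the noise level. For Gaussian data with covariance eigenvalues $s_i^2$ they coincide: $B_\OT(\sigma)=B_\VAE(\sigma)=\sum_i\min(s_i^2,\sigma^2)$. These facts and the lemma are verified in Appendix~\ref{app:details}.

\subsection{Exchanging the solutions}\label{sec:exchange}

The two problems blur for different reasons. In \eqref{eq:vae}, a detail of $X$ is left out of $V$ because encoding it costs information. In \eqref{eq:ot}, it is left out of $U$ because the noise $\xi$ can then be correlated with it. Our proof shows that these two incentives have comparable strength at every scale. We place both solutions on one probability space and test each against two competitors: one that adds what the other solution knows about $X$, and one that keeps only what the other solution knows.

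\paragraph{Formal statement}
The four resulting inequalities combine as follows.

\begin{theorem}\label{thm:main}
For every $d$, every $P_X$ with a finite second moment, and all $\sigma,\tau>0$,
\begin{align}
B_\VAE(\tau)&\le B_\OT(\sigma)&&\text{if }\tau\le\sigma/2,\label{eq:main1}\\
B_\VAE(\tau)&\le\frac94\Bigl(\frac{\tau}{\sqrt2\sigma-\tau}\Bigr)^2B_\OT(\sigma)&&\text{if }\sigma\le\tau<\sqrt2\sigma,\label{eq:main2}\\
B_\OT(\sigma)&\le\Bigl(\frac{\tau}{\tau-2\sigma}\Bigr)^2B_\VAE(\tau)&&\text{if }\tau>2\sigma.\label{eq:main3}
\end{align}
\end{theorem}

At $\tau=\sigma$ the constant in \eqref{eq:main2} is below $14$. There are no additive errors, so the bounds remain informative when the blur is exponentially small. In terms of variances, OT with decoder variance $\sigma^2$ behaves like a VAE with decoder variance roughly between $2\sigma^2$ and $4\sigma^2$. The next result shows that this window must contain $[e\sigma^2,4\sigma^2]$, so no single rescaling of the noise makes the two blurs equivalent.

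\begin{proposition}\label{prop:sharp}
(a) Let $P_X$ be uniform on $\{-1,1\}$. As $\sigma\to0$,
\[
B_\OT(\sigma)\ge e^{-(1/2+o(1))/\sigma^2},\qquad B_\VAE(\sigma)=e^{-(2+o(1))/\sigma^2}.
\]
Hence $B_\OT(\sigma)/B_\VAE(a\sigma)\to\infty$ for every $0<a<2$.

(b) For every $a>\sqrt e$ there are $\sigma>0$ and distributions $P_X$ on $\R^d$ such that $B_\OT(\sigma)/B_\VAE(a\sigma)\to0$ as $d\to\infty$.
\end{proposition}

\paragraph{Approximate minimizers}
The lower bound does not rely on exact optimization. It applies to any class of decoders that comes close to the unrestricted optimum.

\begin{remark}\label{rem:approx}
Suppose $W_c(P_X,P_G^\sigma)$ is within $\varepsilon$ of its minimum, and couple $X$ optimally with $G(Z)+\sigma\xi$. Then the data points assigned to one output have mean squared spread
\[
\bigl\|X-\E[X|G(Z)]\bigr\|^2\ge\tfrac1{71}B_\VAE(\sigma)-5\varepsilon .
\]
See Section~\ref{app:gap}.
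\end{remark}

\section{Implications: collapse and the relation to POT}\label{sec:impl}

Section~\ref{sec:collapse} considers the extreme form of blur, in which all data points are averaged into one output. Section~\ref{sec:gap} returns to the upper bound $W_c^\dagger$.

\subsection{Large noise: relation to posterior collapse}\label{sec:collapse}

Let $\sigma_\VAE$ and $\sigma_\OT$ be the infima of the noise levels at which the constant decoder $G\equiv\E X$ is optimal for the respective objective, with $\inf\emptyset=\infty$. By monotonicity of the blur, above these levels every optimal decoder is almost surely constant. The first level is the sub-Gaussian constant of the data (Appendix~\ref{app:details}):
\begin{equation}\label{eq:subg}
\sigma_\VAE=\inf\bigl\{\tau>0:\ \E e^{\theta\cdot(X-\E X)}\le e^{\tau^2|\theta|^2/2}\text{ for all }\theta\in\R^d\bigr\}.
\end{equation}

\begin{theorem}\label{thm:collapse}
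There is a universal constant $C$ such that for every $P_X$ on $\R^d$ with a finite second moment,
\[
\sigma_\OT\le\sigma_\VAE\le C\,d^{1/4}\,\sigma_\OT .
\]
The first inequality is an equality for Gaussian data. For $d\ge6$ there are distributions with $\sigma_\OT\le3$ and $\sigma_\VAE\ge(\frac12-o(1))\,d^{1/4}$ as $d\to\infty$.
\end{theorem}

The extremal example has two classes of nearly equal weight. One is a single point, and the other is a truncated Gaussian cloud whose mean is about $d^{1/4}$ away. One linear feature separates the classes with vanishing error, and yet for every $\sigma>3$ the OT decoder outputs only the overall mean. The reason is that the classes have different spreads, so OT can assign the larger noise vectors to one class and the smaller ones to the other. This is possible only if the code does not reveal the class.

\subsection{The upper bound: relation to POT and to Gaussian processes}\label{sec:gap}

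Let $\Delta(\sigma)=\min_GW_c^\dagger(P_X,P_G^\sigma)-\min_GW_c(P_X,P_G^\sigma)$, and let $w(P_X)$ be the maximum of $\ip X\xi$ over all couplings of $P_X$ and $\gamma$.

\begin{proposition}\label{prop:gap}
For every $\sigma>0$,
\[
\Delta(\sigma)=\sigma\int_0^\sigma\frac{B_\OT(t)}{t^2}\,dt,\qquad\text{and}\qquad w(P_X)=\frac12\int_0^\infty\frac{B_\OT(t)}{t^2}\,dt .
\]
\end{proposition}

The slack in the bound behind POT is therefore a weighted sum of the blurs that exact OT produces at all smaller noise levels. The proof is an envelope argument of the kind used by Pathak and Zhivotovskiy \cite{PZ} for the Gaussian width of a convex set. Inserting \eqref{eq:main1} with $\tau=t/2$ and \eqref{eq:main3} with $\tau=6t$ gives
\[
\frac14\int_0^\infty\frac{B_\VAE(\tau)}{\tau^2}\,d\tau\le w(P_X)\le\frac{27}4\int_0^\infty\frac{B_\VAE(\tau)}{\tau^2}\,d\tau .
\]
This consequence is not new: up to constants it is Liu's estimate \cite{Liu1,Liu2}, with the rate-distortion curve parametrized by its slope. Theorem~\ref{thm:main} shows that it comes from a comparison that holds at each scale separately.

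\section{Conclusion}\label{sec:concl}

A Gaussian decoder fitted by exact optimal transport is never sharper than the VAE decoder by more than a universal factor. It can be much blurrier, and it collapses no later. Our results concern a fixed noise level and unrestricted encoders and decoders. Two constants remain undetermined: the best factor at equal noise levels, which lies between $1$ and $14$, and the lower end of the window, which lies between $\sqrt2$ and $\sqrt e$. We have not treated other costs, such as that of the 1-Wasserstein distance.

\appendix

\section{Further details on the two objectives}\label{app:details}

\paragraph{Standard tools}
Besides the chain rule and the data processing inequality, we use three known results.
\begin{itemize}
\item[(F1)] (Brenier; see \cite{Villani}.) If $(Y,X)$ is a $W_2$-optimal coupling of square integrable vectors and $Y$ has a density, then $X=T(Y)$, where $T$ is the gradient of a convex function.
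\item[(F2)] (Talagrand \cite{Tal}.) For every $P$ we have $W_2^2(P,\gamma)\le2D_\KL(P,\gamma)$. An optimal coupling can be chosen measurably in $P$ \cite[Corollary 5.22]{Villani}.
\item[(F3)] Let $U$ be square integrable and let $\beta$ be an independent standard Brownian motion in $\R^d$. Put $O_t=tU+\beta_t$ and $R_t=U-\E[U|O_s,\,s\le t]$. Then
\[
2I(U;O_1)=\int_0^1\|R_t\|^2dt,\qquad \beta_1+\int_0^1R_t\,dt\sim\gamma .
\]
The first statement is the I-MMSE formula \cite{GSV}, since $O_t$ is a sufficient statistic for the path up to time $t$. The second holds because the innovation process $\beta_t+\int_0^tR_s\,ds$ is a Brownian motion \cite[Chapter 7]{LS}.
\end{itemize}

\paragraph{Proof of Lemma~\ref{lem:reparam}}
Let $\nu$ be the law of $G(Z)$. The Gibbs variational formula, applied for each value of $X$, gives
\[
2\tau^2\Bigl(D_\VAE(P_X,P_G^\tau)-\tfrac d2\log(2\pi\tau^2)\Bigr)=\min_{(X,V)}\ \|X-V\|^2+2\tau^2\bigl(I(X;V)+D_\KL(P_V,\nu)\bigr).
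\]
Minimizing over $\nu$ forces $\nu=P_V$ and yields \eqref{eq:vae}.

For OT we may assume that $\nu$ has a finite second moment, since otherwise the cost is infinite. Any coupling of $X$ with $Y\sim P_G^\sigma$ extends to an admissible triple with $U\sim\nu$ and $Y=U+\sigma\xi$, by drawing $U$ given $Y$. For admissible triples,
\[
\|X-U-\sigma\xi\|^2=d\sigma^2+\|X-U\|^2-2\sigma\ip X\xi ,
\]
which yields \eqref{eq:ot}.

Along minimizing sequences $\|V\|$ and $\|U\|$ are bounded, so the joint laws are tight. Admissibility is preserved by weak limits, and $\|X-V\|^2$, $I(X;V)$ and $\|X-U-\sigma\xi\|^2$ are weakly lower semicontinuous. Hence the minima are attained.

Replacing $V$ by $\E[X|V]$ does not increase the mutual information, and it lowers the first term of \eqref{eq:vae} by $\|V-\E[X|V]\|^2$. So $V=\E[X|V]$ at an optimum. The same argument applies to $U$, because $\E[X|U]$ is again independent of $\xi$. Finally, at an optimum $(U+\sigma\xi,X)$ is an optimal coupling, and (F1) applies. \qed

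\paragraph{Monotonicity}
After division by $\tau^2$ or by $\sigma$, both problems have the form $\min(sD+K)$, where $D$ is the squared error and $s=1/\tau^2$ or $s=1/\sigma$. Adding the optimality inequalities at two values $s,s'$ gives $(s-s')(D_s-D_{s'})\le0$. So both blurs are nondecreasing in the noise level.

\paragraph{Gaussian data}
For the VAE, the formula $\sum_i\min(s_i^2,\tau^2)$ is reverse water-filling \cite[Chapter 10]{CT}. For OT, work in an eigenbasis of the covariance. Each coordinate satisfies
\[
\|X_i-U_i-\sigma\xi_i\|^2\ge\bigl(s_i-\sqrt{\Var(U_i)+\sigma^2}\bigr)^2\ge(\sigma-s_i)_+^2 ,
\]
and the last step is an equality only if $\Var(U_i)=(s_i^2-\sigma^2)_+$. Independent Gaussian coordinates $U_i$ attain all these bounds simultaneously, which gives the formula for $B_\OT$.

\paragraph{Collapse of the VAE}
Let $\E X=0$ and $L_y=\exp\bigl((2y\cdot X-|y|^2)/2\tau^2\bigr)$. The likelihood ratio of a decoder with output law $\nu$ to the constant decoder is $\int L_y\,d\nu(y)$. If $\E L_y\le1$ for all $y$, the constant decoder is optimal by Jensen's inequality. Conversely, if it is optimal, the choice $\nu=(1-\varepsilon)\delta_0+\varepsilon\delta_y$ gives $\varepsilon^{-1}\E\log(1+\varepsilon(L_y-1))\le0$. Monotone convergence as $\varepsilon\downarrow0$ then gives $\E L_y\le1$. Setting $\theta=y/\tau^2$ proves \eqref{eq:subg}.

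\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Rescaling the data, we may assume $\sigma=1$. Let $(X,V)$ solve \eqref{eq:vae} and let $(X,U,\xi)$ solve \eqref{eq:ot}. Join them so that $V$ and $(U,\xi)$ are conditionally independent given $X$. Put
\[
b=\|X-U\|,\qquad v=\|X-V\|,\qquad r=\|U-\E[U|V]\|,\qquad p=\|\E[X|U,V]-V\| .
\]
Thus $b^2=B_\OT(1)$, $v^2=B_\VAE(\tau)$ and $p\le v$. All informations below are finite, because $I(X;V)$ and $I(U;U+\xi)$ are finite.

The first lemma uses the optimality of the VAE solution.

\begin{lemma}\label{lem:vae}
We have $p^2\le2\tau^2I(X;U|V)$ and $2\tau^2I(X;V|U)\le\|U-V\|^2$.
\end{lemma}
\begin{proof}
The competitor $V'=\E[X|U,V]$ has $\|X-V'\|^2=v^2-p^2$ and $I(X;V')\le I(X;V)+I(X;U|V)$. Comparing it with $V$ in \eqref{eq:vae} gives the first inequality.

For the second, draw $X'$ from the conditional law of $X$ given $V$, independently of everything else given $V$. Then $X'\sim P_X$ and $\E[X'|U,V]=V$, so $\|X'-U\|^2=v^2+\|U-V\|^2$. Moreover $I(X';U)\le I(V;U)$. Comparing $(X',U)$ with $(X,V)$ in \eqref{eq:vae} gives
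\[
2\tau^2\bigl(I(X;V)-I(U;V)\bigr)\le\|U-V\|^2 .
\]
The difference in brackets equals $I(X;V|U)$, since $U$ and $V$ are conditionally independent given $X$.
\end{proof}

The second lemma uses the optimality of the OT solution. It bounds the same two informations from the opposite sides.

\begin{lemma}\label{lem:ot}
We have $b^2-v^2\le2b\sqrt{2I(X;V|U)}$ and $2I(X;U|V)\le\min\bigl\{r^2,\tfrac12(r^2+br)\bigr\}$.
\end{lemma}
\begin{proof}
\emph{First inequality.} We want to use $V$ as the decoder output, so we need a noise vector independent of $V$. The expected KL-divergence of the law of $\xi$ given $(U,V)$ from $\gamma$ is
\[
I(\xi;U,V)=I(\xi;V|U)\le I(X;V|U).
\]
Applying (F2) conditionally on $(U,V)$, we obtain $\xi'\sim\gamma$, independent of $(U,V)$, with $\|\xi-\xi'\|^2\le2I(X;V|U)$. The triple $(X,V,\xi')$ is admissible, and $\ip U\xi=\ip U{\xi'}=0$. Optimality in \eqref{eq:ot} gives
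\[
b^2-v^2\le2\ip X{\xi-\xi'}=2\ip{X-U}{\xi-\xi'}\le2b\,\|\xi-\xi'\| .
\]

\emph{Second inequality.} Let $\beta$ be a Brownian motion independent of everything else, and put
\[
O_t=tU+\beta_t,\qquad R_t=U-\E[U\,|\,V,(O_s)_{s\le t}],\qquad M=\int_0^1\|R_t\|^2dt .
\]
Since $\|R_t\|\le\|R_0\|=r$, we have $M\le r^2$. By (F3), applied conditionally on $V$, we have $M=2I(U;O_1|V)$, and
\[
\xi''=\beta_1+\int_0^1R_t\,dt
\]
has law $\gamma$ and is independent of $V$.

Recall that $X=T(U+\xi)$ and that $(U,U+\xi)$ has the law of $(U,O_1)$. Hence $I(X;U)\le I(O_1;U)$. Also $I(V;O_1)\le I(V;U)$, because $V$ and $O_1$ are conditionally independent given $U$. Therefore
\[
I(X;U|V)=I(X;U)-I(V;U)\le I(O_1;U)-I(O_1;V)=I(U;O_1|V)=M/2 .
\]
It remains to prove $2M\le r^2+br$.

Let $\tilde X=T(O_1)$. The triple $(\tilde X,U,\beta_1)$ has the law of $(X,U,\xi)$, so it solves \eqref{eq:ot}. Since $\beta$ is independent of $(U,V)$, we have $\E[\tilde X|U,V]=\E[\tilde X|U]=U$. Hence
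\[
\ip{\tilde X-U}{R_0}=0,\qquad\|\tilde X-\E[U|V]\|^2=b^2+r^2 .
\]
Comparing $(\tilde X,U,\beta_1)$ with the admissible triple $(\tilde X,\E[U|V],\xi'')$ now gives
\begin{equation}\label{eq:coarse}
2\int_0^1\ip{\tilde X}{R_t}\,dt=2\ip{\tilde X}{\xi''-\beta_1}\le r^2 .
\end{equation}
By the orthogonality property of conditional expectation, $\ip U{R_t}=\ip{R_0}{R_t}=\|R_t\|^2$. It follows that $\|R_t-\frac12R_0\|=r/2$, and so
\[
\ip{\tilde X}{R_t}=\|R_t\|^2+\ip{\tilde X-U}{R_t-\tfrac12R_0}\ge\|R_t\|^2-\tfrac12br .
\]
Inserting this into \eqref{eq:coarse} gives $2M\le r^2+br$.
\end{proof}

We now combine the lemmas. The two bounds on $I(X;V|U)$ give
\[
b^2-v^2\le\frac{2b}\tau\|U-V\|\le\frac{2b}\tau(b+v).
\]
Hence $b-v\le2b/\tau$, which is \eqref{eq:main3}. The two bounds on $I(X;U|V)$ give
\begin{equation}\label{eq:p}
p\le\tau r\qquad\text{and}\qquad p\le\frac\tau{\sqrt2}\Bigl(r+\frac b2\Bigr).
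\end{equation}
Subtracting from $X-U$ its conditional mean given $V$ leaves $X-V-R_0$. Since $R_0$ is a function of $(U,V)$, we have $\ip{X-V}{R_0}=\ip{\E[X|U,V]-V}{R_0}\le pr$. Therefore
\begin{equation}\label{eq:b}
b^2\ge\|X-V-R_0\|^2\ge v^2+r^2-2pr .
\end{equation}
If $\tau\le1/2$, then $2p\le r$, and \eqref{eq:main1} follows.

Finally, let $1\le\tau<\sqrt2$, and put $k=\tau/(\sqrt2-\tau)\ge1$ and $\delta=r-p$. Inequality \eqref{eq:b} reads $v^2\le b^2+p^2-\delta^2$. As $p\le v$, it implies $\delta\le b$. The second bound in \eqref{eq:p} reads $p\le k(\delta+b/2)$, and in particular $\delta\ge-b/2$. Hence
\[
v^2\le b^2+k^2(\delta+b/2)^2-\delta^2 .
\]
The right-hand side is nondecreasing in $\delta$ on $[-b/2,b]$, and equals $\frac94k^2b^2$ at $\delta=b$. This proves \eqref{eq:main2}. \qed

\subsection{Proof of Proposition~\ref{prop:gap} and Remark~\ref{rem:approx}}\label{app:gap}

For $s>0$, let $J(s)$ be the maximum of $2\ip X\xi-s\|X-U\|^2$ over admissible triples. By \eqref{eq:dagger} and Lemma~\ref{lem:reparam}, $\Delta(\sigma)=\sigma J(1/\sigma)$. The function $J$ is convex, and $-B_\OT(1/s)$ is a subgradient at $s$. Since $0\le\Delta(\sigma)\le d\sigma^2$, we have $J(s)\to0$ as $s\to\infty$. Therefore
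\[
J(1/\sigma)=\int_{1/\sigma}^\infty B_\OT(1/s)\,ds=\int_0^\sigma\frac{B_\OT(t)}{t^2}\,dt .
\]
Taking $U$ constant shows that $2w(P_X)-s\Var(X)\le J(s)\le2w(P_X)$. Letting $s\to0$ gives the second identity.

For the remark, put $\bar U=\E[X|G(Z)]$ and $D=\|X-\bar U\|^2$. The triple $(X,\bar U,\xi)$ is admissible and $\varepsilon$-optimal in \eqref{eq:ot}. With $s=1/\sigma$ and $h=s/5$, we get
\[
J(s)-s\varepsilon-hD\le J(s+h)\le J(s)-h\,B_\OT(5\sigma/6).
\]
Hence $D\ge B_\OT(5\sigma/6)-5\varepsilon$. By \eqref{eq:main2} with noise ratio $6/5$, we have $B_\VAE(\sigma)\le71\,B_\OT(5\sigma/6)$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

\paragraph{Two points}
Let $\Psi(t)=\gamma((t,\infty))$. In dimension one $T$ is nondecreasing, so $X=\mathrm{sign}(U+\sigma\xi-y_0)$, where $y_0$ is the median of $U+\sigma\xi$. Since $|U|=|\E[X|U]|\le1$, we have $|y_0|\le1$, and hence $\E|U-y_0|\le\E|X-y_0|=1$. Given $U$, the less likely value of $X$ has probability $\eta=\Psi(|U-y_0|/\sigma)\le1/2$. As $\Psi$ is convex and decreasing on $[0,\infty)$,
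\[
B_\OT(\sigma)=\E[4\eta(1-\eta)]\ge2\,\E\eta\ge2\Psi(1/\sigma)=e^{-(1/2+o(1))/\sigma^2}.
\]

For pairs with $V=\E[X|V]$, the objective \eqref{eq:vae} equals $\E F(V)$, where
\[
F(u)=1-u^2+\tau^2\bigl[(1+u)\log(1+u)+(1-u)\log(1-u)\bigr].
\]
We have $F'(u)=-2u+2\tau^2\operatorname{artanh}u$. For $\tau<1$ the minimizers of $F$ are thus $\pm u_\tau$, where $u_\tau>0$ solves $u_\tau=\tanh(u_\tau/\tau^2)$. A pair with $V=\pm u_\tau$ is feasible, so every solution has $|V|=u_\tau$. As $\tau\to0$ we have $u_\tau\to1$, and
\[
B_\VAE(\tau)=1-u_\tau^2=\cosh^{-2}(u_\tau/\tau^2)=e^{-(2+o(1))/\tau^2}.
\]

\paragraph{A random code}
We use a random point set at the critical density for decoding in Gaussian noise, as in \cite{Poltyrev}. Let $N=\lceil e^{d/2}\rceil$. For large $d$ there is a set $A$ of $N$ points in the ball $\{|x|^2\le ed\}$ such that
\begin{equation}\label{eq:count}
\text{every ball of radius }\rho\sqrt d\text{ contains at most }2d^2\max(1,\rho)^d\text{ points of }A.
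\end{equation}
To see this, draw the points independently and uniformly. Fix at most $d+1$ of them, and let $\rho\sqrt d$ be the radius of their smallest enclosing ball. The number of other points in this ball is conditionally binomial with mean at most $2\rho^d$. By Chernoff's bound it exceeds $12\rho^d+d^2$ with probability at most $2^{-d^2}$. Since $N^{d+1}2^{-d^2}\to0$, there is a realization in which this happens for no choice of the points. The smallest enclosing ball of any finite set is that of at most $d+1$ of its points. So every ball of radius $\rho\sqrt d$ contains at most $12\rho^d+d^2+d+1$ points, which gives \eqref{eq:count}. Let $P_X$ be uniform on $A$.

\emph{The VAE blurs if $\tau>\sqrt e$.} Let $v^2=B_\VAE(\tau)$. Comparison with $V=0$ gives $2\tau^2I(X;V)\le ed$. The event $|X-V|>\sqrt d$ has probability at most $v^2/d$. Outside this event, by \eqref{eq:count}, $X$ takes at most $2d^2$ values given $V$. Hence the conditional entropy satisfies $H(X|V)\le\log(4d^2)+(v^2/d)\log N$. If $v^2\le d$, this gives $I(X;V)\ge\frac12(d-v^2)-\log(4d^2)$. So in all cases
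\begin{equation}\label{eq:codevae}
B_\VAE(\tau)\ge(1-e/\tau^2)\,d-2\log(4d^2).
\end{equation}

\emph{OT does not blur if $\sigma<1$.} Fix $s\in(0,1)$ and $u\in\R^d$. Order the points $x_1,\dots,x_N$ of $A$ by their distances $\rho_k\sqrt d$ from $u$. By \eqref{eq:count}, $\max(1,\rho_k)^d\ge k/(2d^2)$. Suppose $|\xi|\ge s\sqrt d$ and $|u+\xi-x_k|\le s^2\sqrt d$. Then $x_k\ne u$, the angle $\vartheta$ between $\xi$ and $x_k-u$ is acute, and
\[
\sin\vartheta\le\frac{s^2}{\max(s,\rho_k)}\le\frac s{\max(1,\rho_k)} .
\]
A spherical cap of angular radius $\vartheta\le\pi/2$ has normalized measure at most $\sin^{d-1}\vartheta$. Also $\sum_{k\le N}k^{1/d-1}\le dN^{1/d}\le2d$ for large $d$. A union bound gives
\[
\PP\bigl(\mathrm{dist}(u+\xi,A)\le s^2\sqrt d\bigr)\le\PP(|\xi|<s\sqrt d)+4d^3s^{d-1},
\]
which tends to $0$ uniformly in $u$. Thus $\min_GW_c(P_X,P_G^1)\ge(s^4-o(1))d$. As $s<1$ was arbitrary, $\Delta(1)=o(d)$. By Proposition~\ref{prop:gap} and monotonicity, $(1/\sigma-1)B_\OT(\sigma)\le\Delta(1)$, so $B_\OT(\sigma)=o(d)$ for each fixed $\sigma<1$.

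Given $a>\sqrt e$, choose $\sigma<1$ with $a\sigma>\sqrt e$ and apply \eqref{eq:codevae} with $\tau=a\sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:collapse}}

\paragraph{The first inequality}
Let $\sigma_\VAE<\tau<\sigma$, rescale so that $\sigma=1$, and use the notation of Section~\ref{app:main}. Then $V=\E X$ is constant, so $\E[X|U,V]=U$ and $p=r=\|U-\E X\|$. Since $\tau<1$, the bound $p\le\tau r$ in \eqref{eq:p} forces $r=0$. Hence $\sigma_\OT\le\sigma_\VAE$. For Gaussian data both levels equal $\max_is_i$.

\paragraph{The second inequality}
By translation and scaling, it suffices to assume that $\E X=0$ and that the constant decoder is optimal at $\sigma=1$, and to prove $\sigma_\VAE\le Cd^{1/4}$. Then $(X,0,\xi)$ solves \eqref{eq:ot} with $X=T(\xi)$. So for every admissible triple $(X,U',\xi')$,
\begin{equation}\label{eq:test}
\|X\|^2-\|X-U'\|^2\le2\ip X{\xi-\xi'} .
\end{equation}
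Taking $U'=X$ and an independent $\xi'$ gives $\|X\|\le2\sqrt d$.

Let $S\subset\R^d$ have $\gamma(S)=\alpha\in(0,\frac12]$, and put $q=\sqrt{2\log(1/\alpha)}\ge1$ and $L=\sqrt d+q$. Let $\xi_1\sim\gamma(\cdot|S)$ and $\xi_0\sim\gamma(\cdot|S^c)$. By (F2), both laws are within $W_2$-distance $q$ of $\gamma$, so $\|\xi_i\|\le L$. Put $X_i=T(\xi_i)$ and $m_i=\E X_i$. From $(1-\alpha)\|X_0\|^2\le4d$ we get $\|X_0\|\le3L$ and $(1-\alpha)\|X_0\|\le2L$.

Let $j,j'$ be Bernoulli$(\alpha)$ variables, independent of each other and of all else. Whatever the joint law of $(\xi_0,\xi_1)$, we can realize $(X,\xi)$ as $(X_j,\xi_j)$. We apply \eqref{eq:test} twice.

First, let $\xi_0$, $\xi_1$ and a copy $\tilde\xi_1$ of $\xi_1$ be independent. Take $U'=jX_1$ and $\xi'=j'\tilde\xi_1+(1-j')\xi_0$. Then $\xi'\sim\gamma$ is independent of $(j,\xi_1)$, and \eqref{eq:test} becomes
\[
\alpha\|X_1\|^2\le2\alpha\ip{X_1}{\xi_1}+2\alpha(1-\alpha)\ip{X_0}{\xi_0-\tilde\xi_1}\le\alpha\bigl(2L\|X_1\|+8L^2\bigr).
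\]
Hence $\|X_1\|\le4L$.

Second, couple $\xi_0$ and $\xi_1$ so that $\|\xi_1-\xi_0\|\le2q$. Take $U'=m_j$ and $\xi'=\xi_{j'}$, which has law $\gamma$ and is independent of $j$. After division by $\alpha(1-\alpha)$, \eqref{eq:test} becomes
\[
|m_1-m_0|^2\le2\ip{X_1-X_0}{\xi_1-\xi_0}\le28Lq .
\]
Since $m_1=(1-\alpha)(m_1-m_0)$ and $L\le2\sqrt d\,q$, we obtain $|m_1|^2\le112\sqrt d\,\log(1/\alpha)$.

Now let $\omega$ be a unit vector and $t>0$, with $\PP(\omega\cdot X>t)>0$. Choose $S\subset\{x:\omega\cdot T(x)>t\}$ of measure $\alpha=\frac12\PP(\omega\cdot X>t)$. Then $|m_1|\ge t$, and therefore
\[
\PP(\omega\cdot X>t)\le2\exp\bigl(-t^2/(112\sqrt d)\bigr).
\]
A centered real variable whose two tails are bounded by $2e^{-t^2/K^2}$ has moment generating function at most $e^{C'K^2\lambda^2}$, with $C'$ universal \cite[Section 2.5]{Ver}. By \eqref{eq:subg}, $\sigma_\VAE\le Cd^{1/4}$.

\paragraph{The extremal example}
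We need a sufficient condition for collapse.

\begin{lemma}\label{lem:cert}
Let $X=\nabla\varphi(\xi)$, where $\xi\sim\gamma$ and $\varphi$ is convex with at most quadratic growth. If
\[
\E\bigl[\varphi(\xi+y)-\varphi(\xi)-y\cdot X\bigr]\le\sigma|y|^2/2\quad\text{for all }y\in\R^d,
\]
then $\sigma_\OT\le\sigma$.
\end{lemma}
\begin{proof}
Subtracting a linear function from $\varphi$, we may assume $\E X=0$. The convex conjugate $\varphi^*$ satisfies $\E\varphi^*(X)+\E\varphi(\xi)=\ip X\xi$. For any admissible $(X',U,\xi')$, Fenchel's inequality and the hypothesis give
\[
\ip{X'}{\xi'+U/\sigma}\le\E\varphi^*(X')+\E\varphi(\xi'+U/\sigma)\le\ip X\xi+\|U\|^2/(2\sigma).
\]
Equivalently, $\|X'-U\|^2-2\sigma\ip{X'}{\xi'}\ge\|X\|^2-2\sigma\ip X\xi$. So $(X,0,\xi)$ solves \eqref{eq:ot}.
\end{proof}

Let $d\ge6$, fix a unit vector $\omega$, and put
\[
g(x)=\tfrac12(|x|^2-d)+d^{1/4}\,\omega\cdot x,\qquad\varphi=g_+,\qquad X=\nabla\varphi(\xi)=(\xi+d^{1/4}\omega)\,\mathbf 1\{g(\xi)>0\}.
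\]
Fix $y$, and write $g=g(\xi)$ and $\ell=y\cdot(\xi+d^{1/4}\omega)$. Since $g(\xi+y)=g+\ell+|y|^2/2$,
\[
\varphi(\xi+y)-\varphi(\xi)-y\cdot X\le\tfrac12|y|^2+\bigl[(g+\ell)_+-g_+-\ell\,\mathbf 1\{g>0\}\bigr].
\]
For fixed $\ell$ the bracket is nonnegative, and its integral over $g\in\R$ equals $\ell^2/2$.

Condition on the projection of $\xi$ onto a plane containing $\omega$ and $y$. Then $\ell$ is fixed, and $g$ is a constant plus a Gamma variable of shape $(d-2)/2$. By Stirling's inequality its density is at most $(\pi(d-4))^{-1/2}\le d^{-1/2}$. As $\E\ell^2\le(1+\sqrt d)|y|^2\le2\sqrt d\,|y|^2$, the bracket has expectation at most $|y|^2$. Lemma~\ref{lem:cert} gives $\sigma_\OT\le3$.

By the central limit theorem, $\PP(g>0)\to1/2$. Since $\omega\cdot X$ differs from $d^{1/4}\mathbf 1\{g>0\}$ by at most $1$ in $L^2$, its standard deviation is at least $(\frac12-o(1))d^{1/4}$. By \eqref{eq:subg}, $\sigma_\VAE$ is at least this standard deviation. \qed

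\end{document}
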